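\documentclass[11pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Ex}
\newcommand{\Ced}{C_{\mathrm{ED}}}
\newcommand{\Cnc}{C_{\mathrm{nc}}}
\newcommand{\Csl}{C_{\mathrm{nc}}^{\mathrm{sl}}}
\newcommand{\Cc}{C_{\mathrm{c}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Single-Letter Criterion for Rate Loss in Quantum Channels with Classical State, and Sharp Thresholds for a Quantum Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical-quantum (CQ) channel whose IID state is known non-causally at the transmitter has a \textit{rate loss} if revealing the state to the receiver increases its capacity. This capacity is known only through a regularized formula. We prove, for all finite alphabets and finite-dimensional outputs, that a rate loss occurs if and only if the single-letter term of the formula exhibits one. For the noisy BB84 channel of Bernard and Padakandla, we determine the non-causal capacity for every state bias and cost when the crossover probability is at least $1/4$, and for uniform states when it is at least $1/6$. For their $3$-user CQ broadcast channel, we find exactly when the three interference-free capacities are simultaneously achievable, and exactly when they lie in the full unstructured inner bound with any fixed number of letters. Coset codes attain the former threshold.
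\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Capacity expressions involving auxiliary random variables (RVs) are hard to compare, and more so when they are regularized over the blocklength. One basic comparison concerns a channel whose state is known to the transmitter (Tx). Does the receiver (Rx) gain by learning the state too? On Costa's Gaussian channel it does not \cite{Costa}. On many other channels it does, and this \textit{rate loss} underlies the advantage of structured codes in several networks \cite{PZ,PP}. For classical channels, the Gel'fand--Pinsker formula \cite{GP} settles the question. For a classical-quantum (CQ) channel with Tx state information (QSTx), the non-causal capacity formula of Boche, Cai and N\"otzel \cite{BCN} is regularized. Its first term is only a lower bound, so a gap at that term does not by itself prove a rate loss.

Bernard and Padakandla \cite{BP} recently studied a non-commutative QSTx built from noisy BB84 states. They computed its causal capacity, showed that it equals the single-letter non-causal rate, and proved that both fall short of the capacity with a state-informed Rx. Whether the non-causal \textit{capacity} falls short was left undecided. Our first finding (Thm.~\ref{Thm:Criterion}) answers this question for every finite QSTx: the capacity has a rate loss exactly when the single-letter rate has one. Our second finding (Thm.~\ref{Thm:Exact}) removes the regularization for the BB84 example when the noise is large enough. For smaller noise we obtain explicit bounds, but not the exact capacity.

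We then turn to the $3$-user CQ broadcast channel ($3$-CQBC) of \cite{BP}, whose first Rx sees the sum of the other two users' inputs as its state. It is shown in \cite{BP} that, under sufficient conditions, coset codes \cite{GoP} achieve a corner point that a \textit{reduced subclass} of unstructured IID strategies misses. That subclass has no common layer, and its auxiliary RVs obey a prescribed factorization. Thm.~\ref{Thm:Broadcast} gives a necessary and sufficient condition for the corner point to lie in the \textit{full} unstructured region of Padakandla and Pradhan \cite{PP}, with any fixed number of letters. It also gives the necessary and sufficient condition for the point to be achievable by any code.

Let us indicate where the difficulty lies. The usual converse, based on Csisz\'ar's sum identity, produces an auxiliary containing past outputs. This auxiliary is quantum, as in Dupuis' entanglement-assisted formula \cite{Dupuis}, and does not yield an unassisted test channel. For Thm.~\ref{Thm:Criterion} we make it classical, using the Koashi--Imoto decomposition \cite{KI,HJPW} and the Fawzi--Renner recovery theorem \cite{FR}. For Thm.~\ref{Thm:Exact} we condition on a classical channel of which the quantum one is a degraded version, a device familiar from degraded broadcast converses \cite{EK}. Thm.~\ref{Thm:Broadcast} rests on a rate loss statement for arbitrary state processes (Prop.~\ref{Prop:Process}). Its closest antecedent known to us is the Gaussian result of Bustin, Poor and Shamai \cite{BPS} that maximal rate codes force the interference to be estimated. The comparison with unstructured codes parallels the single-letter result \cite[Thm.~3]{PP} for a classical additive channel.

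\medskip\noindent\textbf{Notation.} Alphabets are finite and Hilbert spaces finite-dimensional. Logarithms are natural unless bits are mentioned, and $H,I$ are von Neumann quantities. With $h$ the binary entropy, we let
\[
\phi(x)=\ln 2-h\Big(\frac{1+x}{2}\Big)=\psi(x^2),\qquad \psi(y)=\sum_{m\ge1}\frac{y^m}{2m(2m-1)} .
\]
A qubit with Bloch length $x$ has entropy $\ln2-\phi(x)$. A system is \textit{generated from} an RV $Z$ if, given $Z=z$, it is in a fixed state depending on $z$, uncorrelated with the systems defined earlier. In a block of length $n$, $N$ is an independent uniform time index, and $X,S,B$ abbreviate $X_N,S_N,B_N$. The Pauli matrices are $\mathsf X,\mathsf Z$. We use two standard facts. By \cite{FR}, for each state $\omega^{ABC}$ there is a channel $\mathcal R:B\to BC$ with
\begin{equation}\label{Eqn:FR}
\|\omega^{ABC}-\mathcal R(\omega^{AB})\|_1\le2\sqrt{I(A;C|B)} .
\end{equation}
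By \cite{AF}, $H(A|B)$ is continuous in trace norm, with a modulus depending only on the dimension of $A$.

\section{Rate Loss in the Non-Causal Capacity}
\label{Sec:QSTx}

A QSTx consists of density operators $(\rho_{x,s})$, a state PMF $p_S$ of full support, and a cost $\kappa(x,s)$ whose average is limited to a feasible level $\tau$. The states are IID, and the output $B_i$ is generated from $(X_i,S_i)$. Let $\Cc$ and $\Cnc$ be the capacities when the Tx alone knows the state, causally and non-causally. Define
\[
\Ced=\max_{p(x|s)}I(X;B|S),\qquad \Csl=\max_{p(u,x|s)}\,[I(U;B)-I(U;S)],
\]
both subject to $\E\kappa(X,S)\le\tau$. The first is the capacity when the Rx also knows the state. A \textit{test code} of length $n$ is an RV $U$ independent of $S^n$, together with an input $X^n=f(U,S^n)$ of average cost at most $\tau$.

\begin{theorem}[\cite{BCN}; stated with costs in \cite{BP}]\label{Thm:Known}
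We have $\Cc\le\Csl\le\Cnc\le\Ced$, and $\Cnc=\lim_n\frac1n\sup I(U;B^n)$, where the supremum is over test codes.
\end{theorem}

Two identities will be used repeatedly. Telescoping $H(B^iS_{i+1}^n|U)$ over $i$ gives Csisz\'ar's identity, valid for any joint law of $(U,S^n,X^n)$:
\begin{equation}\label{Eqn:Csiszar}
H(B^n|U)-H(S^n|U)=n[H(B|E)-H(S|E)],\qquad E=(U,B^{N-1},S_{N+1}^n,N).
\end{equation}
Next, for possibly quantum $G,V$ and for $B$ generated from $(X,S)$, the chain rule gives
\begin{equation}\label{Eqn:Gap}
I(V;B|G)-I(V;S|G)=I(X;B|SG)-I(X;B|SGV)-I(V;S|BG).
\end{equation}

\subsection{\textbf{A Criterion for Every QSTx}}

\begin{theorem}\label{Thm:Criterion}
For every QSTx and every feasible cost level, $\Cnc<\Ced$ if and only if $\Csl<\Ced$.
\end{theorem}

\begin{proof}
We assume $\Cnc=\Ced$ and construct a single-letter test channel of rate $\Ced$. The other direction follows from Thm.~\ref{Thm:Known}. For each $s$, keep only a cheapest input among those with the same output, so that the states $(\rho_{x,s})_x$ are distinct. Take test codes with $I(U;B^n)=n\Ced-o(n)$. Along a subsequence, the law of $(X,S)$ converges to a PMF $p^*$ of cost at most $\tau$. A subscript $*$ indicates evaluation at $p^*$, and $\sigma^{SB}$ is the corresponding state.

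\medskip\noindent\emph{Step 1: The form of the signal states.}
Subadditivity of $H(B^n)$, followed by \eqref{Eqn:Csiszar} and \eqref{Eqn:Gap}, gives
\[
\tfrac1nI(U;B^n)\le I(E;B)-I(E;S)=I(X;B|S)-I(X;B|SE)-I(E;S|B).
\]
Hence $I_*(X;B|S)=\Ced$, $I(X;B|SE)\to0$ and $I(E;S|B)\to0$.

Fix $s$, and apply Lemma~\ref{Lem:Guess}(a) of Appendix~\ref{App:Markov} to the family $(|s'\rangle\langle s'|\otimes\rho_{x,s'})$ with side information $SE$. It yields measurements on $E$ whose outcome $V$ satisfies $\Pr[V\ne X,\,S=s]\to0$. By data processing, $I(V;S|B)\to0$. A limit point of the laws of $(V,X,S)$ thus gives an extension of $\sigma^{SB}$ with $I(V;S|B)=0$, in which $V=X$ whenever $S=s$.

Let $\supp\sigma^B=\bigoplus_jL_j\otimes R_j$ and $\lambda_{j,s}$ be as in Lemma~\ref{Lem:KI}. Reading off the block $(V,S)=(x,s)$ in part (a) of that lemma, we obtain
\begin{equation}\label{Eqn:Form}
\rho_{x,s}=\bigoplus_jw(j|x,s)\,\lambda_{j,s}\otimes\theta_{j,x,s}\qquad\text{for all }(x,s)\in\supp p^*,
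\end{equation}
for some PMFs $w(\cdot|x,s)$ and states $\theta_{j,x,s}$ on $R_j$.

\medskip\noindent\emph{Step 2: Removing the other letters.}
Whenever $(X_i,S_i)\notin\supp p^*$, replace $X_i$ by a fixed letter $x(S_i)$ with $(x(S_i),S_i)\in\supp p^*$. The expected fraction $\eta$ of replaced positions vanishes. The set of these positions has entropy at most $nh(\eta)$, and conditioned on that set the remaining outputs are unaffected. So $H(B^n)$ and $H(B^n|U)$ each change by at most $n[h(\eta)+2\eta\ln\dim B]=o(n)$. We work with the modified codes from now on. The law of $(X,S)$ still tends to $p^*$, and $I(U;B^n)=n\Ced-o(n)$.

By \eqref{Eqn:Form}, we may write $B_i=(J_i,L_i,R_i)$. Here $J_i\sim w(\cdot|X_i,S_i)$ is classical, $L_i$ is generated from $(J_i,S_i)$, and $R_i$ is generated from the \textit{classical} label
\[
Z_i=(J_i,\theta_{J_i,X_i,S_i}).
\]
Expanding $H(S^nB^n|U)$ in two ways and using subadditivity gives
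\[
I(U;B^n)\le n[I(X;B|S)-H(S|B)]+H(S^n|B^nU).
\]
Therefore
\begin{equation}\label{Eqn:Equiv}
H(S^n|B^nU)\ge nH_*(S|B)-o(n).
\end{equation}

\medskip\noindent\emph{Step 3: Discarding $L^n$.}
Let $F=(U,(B_i)_{i\ne N},N)$. Since $nH(S|BF)\ge H(S^n|B^nU)$, \eqref{Eqn:Equiv} implies $I(F;S|B)\to0$. Strong subadditivity and Lemma~\ref{Lem:KI}(b) give
\[
H(L^n|J^nR^nU)\ge nH(L|JRF)=nH_*(L|J)-o(n).
\]
Also $H(L^n|J^nR^nUS^n)=nH(L|JS)$. Consequently,
\begin{align}
H(S^n|J^nR^nU)&=H(S^n|B^nU)+I(S^n;L^n|J^nR^nU)\nonumber\\
&\ge n[H_*(S|B)+I_*(S;L|J)]-o(n)=nH_*(S|J)-o(n).\label{Eqn:NoL}
\end{align}
The last equality holds because, under $\sigma$, $R$ is independent of $SL$ given $J$.

\medskip\noindent\emph{Step 4: Replacing $R^n$ by its label.}
The sequence $Z^n$ is a function of $(J^n,U,S^n)$. So by \eqref{Eqn:NoL},
\[
I(Z^n;R^n|J^nU)\le I(S^n;R^n|J^nU)\le nH(S|J)-H(S^n|J^nR^nU)=o(n).
\]
Distinct labels generate distinct states of $(J,R)$, so Lemma~\ref{Lem:Guess}(b) gives $H(Z^n|J^nU)=o(n)$. Using \eqref{Eqn:NoL} again,
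\begin{equation}\label{Eqn:Classical}
H(S^n|Z^nU)\ge H(S^n|J^nU)-H(Z^n|J^nU)\ge nH_*(S|J)-o(n).
\end{equation}

\medskip\noindent\emph{Step 5: A classical auxiliary.}
Apply \eqref{Eqn:Csiszar} to the classical channel $(X,S)\mapsto Z$, with $U'=(U,Z^{N-1},S_{N+1}^n,N)$. Its left side equals $nH(Z|XS)-H(S^n|Z^nU)$. Since $J$ is a function of $Z$, its right side is $n$ times
\[
H(Z|U')-H(S|U')=H(Z|XS)-H(S|J)+I(X;Z|SU')+I(S;ZU'|J).
\]
By \eqref{Eqn:Classical}, the last two terms vanish in the limit. Carath\'eodory's theorem bounds the alphabet of $U'$ while preserving the law of $(X,S)$ and the value of $H(Z|U')-H(S|U')$. A limit point is then a PMF of $(U',X,S)$ with marginal $p^*$ and
\[
I(X;Z|SU')=I(S;ZU'|J)=0 .
\]
As $B$ is generated from $(Z,S)$, the first equality gives $I(X;B|SU')=0$. As $L$ is generated from $(J,S)$ and $R$ from $Z$, the second gives $I(SL;RU'|J)=0$, and hence $I(U';S|B)=0$. By \eqref{Eqn:Gap}, $I(U';B)-I(U';S)=I_*(X;B|S)=\Ced$.
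\end{proof}

By strict concavity of entropy, all inputs attaining $\Ced$ have the same output states $\sigma_s=\sum_xp(x|s)\rho_{x,s}$. Step 1 gives a simple test in terms of these.

\begin{corollary}\label{Cor:Generic}
Suppose $\Ced>0$ and that, on $\supp\sum_s\sigma_s$, only scalars commute with every $\sigma_s$. Then $\Cnc<\Ced$. For qubit outputs with $\Ced>0$, it suffices that two of the $\sigma_s$ do not commute.
\end{corollary}

\begin{proof}
The hypothesis forces the decomposition in Lemma~\ref{Lem:KI} to have a single block, with $\dim R_1=1$. If $\Cnc=\Ced$, then \eqref{Eqn:Form} gives $\rho_{x,s}=\sigma_s$ on $\supp p^*$, so $\Ced=0$.
\end{proof}

\subsection{\textbf{The Capacity of the Noisy BB84-like QSTx}}

\begin{ex}[\cite{BP}]\label{Ex:BB84}
Inputs and states are binary, $\Pr[S=1]=q$, and the cost constraint is $\E X\le\tau\le\frac12$. For $\delta\in[0,\frac12]$, put $a=1-2\delta$, $c=1-2\tau$, and
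\[
\rho_{x,0}=\tfrac12\big(I+(-1)^xa\mathsf Z\big),\qquad\rho_{x,1}=\tfrac12\big(I+(-1)^xa\mathsf X\big).
\]
\end{ex}

Here $\Ced=\phi(a)-\phi(ac)$. Let $r(q)=\sqrt{q^2+(1-q)^2}$ and
\[
d_*=\min\big\{\sqrt{\alpha^2+\beta^2}:\ |\alpha|\le1-q,\ |\beta|\le q,\ \alpha+\beta\ge c\big\}.
\]
By \cite[Props.~1, 2]{BP}, $\Cc=\Csl=\phi(ar(q))-\phi(ad_*)$, and this is strictly below $\Ced$ when $0<q<1$, $\tau>0$ and $\delta<\frac12$. Thm.~\ref{Thm:Criterion} transfers the gap to the capacity.

\begin{corollary}
In Ex.~\ref{Ex:BB84}, $\Cnc<\Ced$ whenever $0<q<1$, $0<\tau\le\frac12$ and $0\le\delta<\frac12$.
\end{corollary}

We next evaluate $\Cnc$. Define $\varrho(q)\in[0,1]$ by $h\big(\frac{1+\varrho(q)}2\big)=\frac12h(q)$.

\begin{theorem}\label{Thm:Exact}
Consider Ex.~\ref{Ex:BB84}, with any $q\in(0,1)$ and $\tau\in[0,\frac12]$.

\noindent(a) For every $\delta$, we have $\phi(ar(q))-\phi(ad_*)\le\Cnc\le\phi(a\varrho(q))-\phi(ad_*)$.

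\noindent(b) If $(1-2\delta)^2\le\max\{\frac14,\frac89\min(q,1-q)\}$, then $\Cnc=\Cc=\phi(ar(q))-\phi(ad_*)$.
\end{theorem}

Part (b) covers every $q$ when $\delta\ge\frac14$, and $q=\frac12$ when $\delta\ge\frac16$. At $\delta=0$ and $q=\tau=\frac12$, part (a) places $\Cnc$ between $0.399$ and $0.5$ bits, whereas $\Ced$ is one bit.

\begin{proof}
Only the upper bounds need proof, and by symmetry we may take $q\le\frac12$. For a PMF $\pi$ of $(X,S)$, write
\[
t=\pi(0,1)+\pi(1,1),\quad\alpha=\pi(0,0)-\pi(1,0),\quad\beta=\pi(0,1)-\pi(1,1),\quad\ell=\sqrt{\alpha^2+\beta^2}.
\]
The output has Bloch length $a\ell$, and $\alpha+\beta=1-2\E X$. For any test code, subadditivity therefore gives $H(B^n)\le n[\ln2-\phi(ad_*)]$.

Suppose that each $B_i$ can be generated from a classical $Y_i$, itself generated from $(X_i,S_i)$. Let $\pi$ now be the random conditional PMF of $(X,S)$ given $(U,Y^{N-1},N)$. Then $\E t=q$ and $H(Y^n|U)=n\E H_\pi(Y)$. Since $H(B_i|UB^{i-1})\ge H(B_i|UY^{i-1})$,
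\begin{equation}\label{Eqn:Upper}
\tfrac1nI(U;B^n)\le\E\phi(a\ell)-\phi(ad_*).
\end{equation}
Mrs.~Gerber's lemma \cite{WZ} says that, for $a\le a_0$, $\phi(ax)$ is an increasing concave function of $\phi(a_0x)$. Hence
\begin{equation}\label{Eqn:MGL}
\E\phi(a_0\ell)\le\phi(a_0x)\quad\Longrightarrow\quad\E\phi(a\ell)\le\phi(ax).
\end{equation}

For (a), take $Y=(X,S)$. Convexity of $\psi$ gives
\[
\phi(\ell)\le\tfrac12[\phi(\alpha+\beta)+\phi(\alpha-\beta)]=\ln2-\tfrac12[H_\pi(X)+H_\pi(X\oplus S)]\le\ln2-\tfrac12H_\pi(XS).
\]
As $H(X^nS^n|U)=nh(q)$, we get $\E\phi(\ell)\le\phi(\varrho(q))$. Now apply \eqref{Eqn:MGL} with $a_0=1$, and then \eqref{Eqn:Upper}.

For (b), choose
\begin{equation}\label{Eqn:Choice}
(a_0,\epsilon)=\big(\sqrt{8q/9},\,0\big)\ \text{ if }q\ge\tfrac9{32},\qquad(a_0,\epsilon)=\big(\tfrac12,\tfrac14\big)\ \text{ otherwise},
\end{equation}
so that $a\le a_0$. Generate $Y=(K,\tilde X)$ as follows. If $S=1$, then $K=1$ and $\tilde X$ is $X$ flipped with probability $\frac12(1-a_0)$. If $S=0$, then with probability $\epsilon$ we set $K=1$ and draw $\tilde X$ uniformly. In the remaining event, $K=0$ and $\tilde X$ is $X$ flipped with probability $\frac12(1-\frac{a_0}{1-\epsilon})$.

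Preparing the pure BB84 state with value $\tilde X$ in basis $K$ reproduces Ex.~\ref{Ex:BB84} with parameter $a_0$. Further depolarization reproduces $B$, so \eqref{Eqn:Upper} applies. With $p_0=(1-\epsilon)(1-t)$ and $p_1=1-p_0$,
\begin{equation}\label{Eqn:HY}
H_\pi(Y)=\ln2+h(p_1)-p_0\,\phi(a_0\alpha/p_0)-p_1\,\phi(a_0\beta/p_1).
\end{equation}
Let $g(t)$ be this entropy when $X=0$, that is, when $(\alpha,\beta)=(1-t,t)$. Then $H_\pi(Y)\ge g(t)$. Moreover, $g(t)-h(t)$ is convex, because it equals $H(Y|S)-H(S|Y)$ for a fixed channel from $S$ to $Y$. Apply \eqref{Eqn:Csiszar} to the classical output $Y$, and then Jensen's inequality. This gives $H(Y^n|U)-nh(q)\ge n[g(q)-h(q)]$, that is,
\[
\E H_\pi(Y)\ge g(q).
\]
By Lemma~\ref{Lem:Tangent} of Appendix~\ref{App:Tangent}, there are $\nu>0$ and $\zeta\in\mathbb R$ such that every $\pi$ satisfies
\begin{equation}\label{Eqn:Tangent}
\phi(a_0\ell)+\nu H_\pi(Y)\le\phi(a_0r(q))+\nu g(q)+\zeta(t-q).
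\end{equation}
Averaging yields $\E\phi(a_0\ell)\le\phi(a_0r(q))$. We conclude by \eqref{Eqn:MGL} and \eqref{Eqn:Upper}.
\end{proof}

\subsection{\textbf{Rate Loss for Arbitrary State Processes}}

On a broadcast channel the state is a sum of codewords and need not be IID. We now show that, whatever its law, the rate $\Ced$ can be approached only if the Rx is left with almost no uncertainty about the state.

\begin{proposition}\label{Prop:Process}
Use the outputs of Ex.~\ref{Ex:BB84}, with $0<\tau\le\frac12$ and $\delta<\frac12$. Consider any sequence of joint PMFs of $(\Theta,V,S^n,X^n)$, with $n$ bounded or not, such that $\E X\le\tau+o(1)$ and
\[
\tfrac1n\big[I(V;B^n|\Theta)-I(V;S^n|\Theta)\big]\ge\Ced-o(1).
\]
Then $\frac1nH(S^n|B^n\Theta)\to0$. If $n$ is fixed, then also $H(S^n|\Theta)\to0$.
\end{proposition}

\begin{proof}
Let $G=(\Theta,B^{N-1},S_{N+1}^n,N)$. By \eqref{Eqn:Csiszar}, used with $U=\Theta$ and with $U=(\Theta,V)$, the rate in the hypothesis equals $I(V;B|G)-I(V;S|G)$. Let $\omega_{x,s}$ be the subnormalized state of $GV$ on the event $(X,S)=(x,s)$, and put
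\[
A_s=\sum_x\omega_{x,s}\otimes\rho_{x,s},\qquad\bar A_s=\tr_VA_s,\qquad\gamma_s=\tr_B\bar A_s,\qquad\sigma_s=(1-\tau)\rho_{0,s}+\tau\rho_{1,s}.
\]
The quantity $-\E\tr\rho_{X,S}\ln\sigma_S$ is affine and nondecreasing in $\E X$, and equals $H(\sigma_0)$ at $\E X=\tau$. Hence
\[
I(X;B|SG)\le\Ced-D\big(\textstyle\bigoplus_s\bar A_s\,\big\|\,\bigoplus_s\gamma_s\otimes\sigma_s\big)+o(1).
\]
By \eqref{Eqn:Gap}, this relative entropy, $I(V;S|BG)$ and $I(X;B|SGV)$ all vanish.

We compare these three facts through the affinity $\Aff(A,A')=\tr\sqrt A\sqrt{A'}$. It is multiplicative and does not decrease under channels \cite{Wilde}. On subnormalized states it is continuous uniformly in the dimension, by the inequality $\|\sqrt A-\sqrt{A'}\|_2^2\le\|A-A'\|_1$ of \cite{PS}. Two qubit states with orthogonal Bloch vectors of length $x$ have affinity $\mu(x)=\frac12(1+\sqrt{1-x^2})$.

First, Pinsker's inequality gives $\Aff(\bar A_0,\bar A_1)=\mu(ac)\Aff(\gamma_0,\gamma_1)+o(1)$. Second, by \eqref{Eqn:FR}, a single channel maps both $\bar A_s$ to within $o(1)$ of $A_s$. So $\Aff(\bar A_0,\bar A_1)\le\Aff(A_0,A_1)+o(1)$.

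Third, by Lemma~\ref{Lem:Guess}(a), $X$ can be guessed from $SGV$ with vanishing error. For each $s$ an optimal binary measurement is projective, say $(P_{0,s},P_{1,s})$. By gentle measurement \cite{Wilde}, $\omega'_{x,s}=P_{x,s}\omega_{x,s}P_{x,s}$ is within $o(1)$ of $\omega_{x,s}$. For fixed $s$, the two operators $\omega'_{x,s}$ have orthogonal supports. Thus
\begin{align*}
\Aff(A_0,A_1)&=\sum_{x,x'}\Aff(\omega'_{x,0},\omega'_{x',1})\,\Aff(\rho_{x,0},\rho_{x',1})+o(1)\\
&=\mu(a)\,\Aff\Big(\sum_x\omega'_{x,0},\sum_x\omega'_{x,1}\Big)+o(1)\le\mu(a)\Aff(\gamma_0,\gamma_1)+o(1).
\end{align*}
Since $\mu(ac)>\mu(a)$, the three estimates force $\Aff(\gamma_0,\gamma_1)\to0$. By \cite{PS} again, the least error in guessing $S$ from $G$ is $\frac12(1-\|\gamma_0-\gamma_1\|_1)\le\Aff(\gamma_0,\gamma_1)$. Fano's inequality now gives $\frac1nH(S^n|B^n\Theta)\le H(S|G)\to0$.

Finally, let $n$ be fixed. The hypothesis and \eqref{Eqn:Gap} give $I(X^n;B^n|S^n\Theta)\ge n\Ced-o(1)$. By the relative entropy estimate above, applied to the whole block, the state of $\Theta S^nB^n$ is within $o(1)$ of the one in which $B^n$ is generated as $\bigotimes_i\sigma_{S_i}$. By continuity, $H(S^n|B^n\Theta)$ vanishes in the latter state too. There, $\bigotimes_i\sigma_{s_i}\ge(1-ac)^n2^{-n}I$, so concavity gives $H(S^n|B^n\Theta)\ge(1-ac)^nH(S^n|\Theta)$. As $ac<1$, the claim follows.
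\end{proof}

\section{Sharp Thresholds for Coset and Unstructured Codes over a $3$-CQBC}
\label{Sec:Broadcast}

\begin{ex}[\cite{BP}]\label{Ex:BC}
The input is a triple of bits $(X_1,X_2,X_3)$ with $\E X_1\le\tau$. Rx $1$ observes $Y_1=B$, the output of Ex.~\ref{Ex:BB84} with noise $\delta_1$, input $X_1$ and state $S=X_2\oplus X_3$. For $j=2,3$, Rx $j$ observes $Y_j$, the output of a binary symmetric channel with input $X_j$ and crossover probability $\delta_j$. The three messages are independent and uniform.
\end{ex}

With $a=1-2\delta_1$, the interference-free capacities are $C_1=\phi(a)-\phi(ac)$ and $C_j=\ln2-h(\delta_j)$ for $j=2,3$. We call $(C_1,C_2,C_3)$ the \textit{corner point}. Let
\[
I_0=\phi(ac)-\phi(ac/\sqrt2).
\]
This is $I(S;B)$ when $S$ is uniform and $X_1\sim\mathrm{Bern}(\tau)$ is independent of $S$. It measures how much interference Rx $1$ can decode while treating its own signal as noise. If the input has cost at most $\tau+o(1)$, the average output has Bloch length at least $ac/\sqrt2-o(1)$. Subadditivity then gives
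\begin{equation}\label{Eqn:Joint}
\tfrac1nI(X_1^nS^n;B^n)\le C_1+I_0+o(1).
\end{equation}

\medskip\noindent\textbf{The full unstructured region}: We recall the region of \cite[Thm.~2]{PP}, applied to blocks of $k$ channel uses, with Holevo informations at Rx $1$. It involves a time-sharing RV $Q$, a common layer $W$, pairwise layers $U_{12},U_{23},U_{31}$ and private layers $V_1,V_2,V_3$. Their joint law with the input is arbitrary, subject to the cost constraint. For each cyclic shift $(i,j,l)$ of $(1,2,3)$, put
\begin{gather*}
\Theta_i=(Q,W,U_{ij},U_{li}),\qquad\Theta=(Q,W,U_{12},U_{23},U_{31}),\\
\iota_i=I(U_{ij};U_{li}|QW),\qquad\iota=\iota_2+\iota_3+I(U_{12};U_{31}|QWU_{23}).
\end{gather*}
The rates split as $kR_i=K_i+K_{ij}+L_{li}+T_i$, and there are binning rates $b_i,b_{ij}$. All of these are nonnegative, and we write $\Sigma_{ij}=K_{ij}+L_{ij}+b_{ij}$. For every cyclic shift, every $\mathcal I\subseteq\{1,2,3\}$ and every nonempty $\mathcal E\subseteq\{ij,li\}$, the constraints are
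\begin{align}
b_{ij}+b_{li}&\ge\iota_i,\label{U1}\\
b_{12}+b_{23}+b_{31}+\textstyle\sum_{m\in\mathcal I}b_m&\ge\iota+\textstyle\sum_{m\in\mathcal I}H(V_m|\Theta_m)-H(V_{\mathcal I}|\Theta),\label{U2}\\
T_i+b_i&\le I(V_i;Y_i|\Theta_i),\label{U3}\\
T_i+b_i+\textstyle\sum_{e\in\mathcal E}\Sigma_e&\le I(U_{\mathcal E}V_i;Y_i|QWU_{\{ij,li\}\setminus\mathcal E})+\iota_i,\label{U4}\\
K_1+K_2+K_3+T_i+b_i+\Sigma_{ij}+\Sigma_{li}&\le I(\Theta_iV_i;Y_i|Q)+\iota_i.\label{U5}
\end{align}
We have replaced the strict inequalities of \cite{PP} by weak ones. Let $\mathscr U_k$ be the closure of the resulting set of rate triples, with no bound on the auxiliary alphabets. It is convex because of $Q$.

\begin{theorem}\label{Thm:Broadcast}
Consider Ex.~\ref{Ex:BC} with $0<\tau\le\frac12$ and $\delta_1,\delta_2,\delta_3\in[0,\frac12)$.

\noindent(a) The corner point lies in the capacity region if and only if $\max\{C_2,C_3\}\le I_0$. In that case coset codes achieve it.

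\noindent(b) For each $k\ge1$, the corner point lies in $\mathscr U_k$ if and only if $C_2+C_3\le I_0$.
\end{theorem}

\begin{proof}
\emph{Part (a), sufficiency.} This is essentially \cite[Thm.~2]{BP}, and uses a common linear code as in \cite{KM,PP}. We give the argument so as to include the boundary cases. Take $R_j<C_j$, with $R_2\ge R_3$ say. Give Rx $2$ a uniformly shifted random linear code of rate $R_2$. Give Rx $3$ an independently shifted subcode of rate $R_3$, and give Rx $1$ an IID $\mathrm{Bern}(\tau)$ codebook. Rxs $2$ and $3$ decode reliably.

The sum $S^n$ lies in a coset code of rate $R_2<I_0$ whose codewords are uniform and pairwise independent. Averaged over its own codebook, Rx $1$ sees $S^n$ through the channel $s\mapsto\sigma_s$. It can therefore decode $S^n$ \cite{HN}, and this measurement is gentle. It then measures each qubit in the basis $S_i$ and decodes its own message over a binary symmetric channel.

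\medskip\noindent\emph{Part (a), necessity.} Take codes with messages $M_j$, vanishing error, cost at most $\tau+o(1)$, and rates tending to the corner point. For $j=2,3$, Fano's inequality gives $I(M_j;Y_j^n)\ge nC_j-o(n)$. Hence $I(X_j^n;Y_j^n|M_j)=o(n)$, and Lemma~\ref{Lem:Guess}(b) gives $H(X_j^n|M_j)=o(n)$. It follows that
\[
H(S^n)\ge H(X_2^n|M_3)-H(X_3^n|M_3)\ge I(M_2;X_2^n)-o(n)\ge nC_2-o(n),
\]
and likewise with $C_3$. It also follows that $I(M_1;S^n)\le H(S^n|M_2M_3)=o(n)$. Thus
\[
I(X_1^n;B^n|S^n)\ge I(M_1;B^n)-I(M_1;S^n)\ge nC_1-o(n).
\]
Prop.~\ref{Prop:Process}, with $V=M_1$ and trivial $\Theta$, yields $H(S^n|B^n)=o(n)$. By \eqref{Eqn:Joint},
\[
H(S^n)=I(X_1^nS^n;B^n)-I(X_1^n;B^n|S^n)+o(n)\le nI_0+o(n).
\]

\medskip\noindent\emph{Part (b), sufficiency.} For $k=1$, let $U_{12}=X_2$ and $U_{31}=X_3$ be uniform, and let $V_1=X_1\sim\mathrm{Bern}(\tau)$, all independent. Make the other layers constant. Set $T_1=C_1$, $L_{12}=C_2$, $K_{31}=C_3$, and all other rates to zero. Then \eqref{U1}--\eqref{U5} reduce to $C_2+C_3\le I_0$. Products of this choice cover every $k$.

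\medskip\noindent\emph{Part (b), necessity.} Fix $k$, and take test channels whose rates tend to the corner point. In this part $X_j,Y_j,S,B$ denote whole blocks of length $k$. For $i=2,3$,
\[
I(\Theta_iV_i;Y_i|Q)\le kC_i-I(X_i;Y_i|\Theta_iV_i).
\]
Insert this in \eqref{U5} and subtract $kR_i=kC_i-o(1)$. In view of \eqref{U1}, what remains is a sum of nonnegative terms, each of which must vanish. Together with Lemma~\ref{Lem:Guess}(a), this shows that
\begin{itemize}
\item all message rates other than $T_1,T_2,T_3,L_{12},K_{31}$ vanish;
\item $b_2,b_3\to0$, and $b_{12}+b_{23}+b_{31}\le\iota_2+\iota_3+o(1)\le\iota+o(1)$;
\item $H(X_i|\Theta_iV_i)\to0$ for $i=2,3$.
\end{itemize}
Now use \eqref{U2} with $\mathcal I=\{2,3\}$ and with $\mathcal I=\{1,2,3\}$. Expanding $H(V_{\mathcal I}|\Theta)$ by the chain rule gives
\begin{equation}\label{Eqn:Bins}
I(V_2;\Theta V_3|\Theta_2)\to0,\qquad I(V_3;\Theta V_2|\Theta_3)\to0,\qquad b_1\ge I(V_1;\Theta V_2V_3|\Theta_1)-o(1).
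\end{equation}
Since $H(S|\Theta V_2V_3)\to0$, the last bound implies $b_1\ge I(V_1;S|\Theta_1)-o(1)$. Then \eqref{U3} gives
\[
kC_1-o(1)\le T_1\le I(V_1;B|\Theta_1)-I(V_1;S|\Theta_1)+o(1).
\]
By Prop.~\ref{Prop:Process} with $n=k$, we have $H(S|\Theta_1)\to0$. Hence
\[
H(X_2|\Theta V_3)\le H(S|\Theta_1)+H(X_3|\Theta_3V_3)\to0 .
\]
By \eqref{U3} and \eqref{Eqn:Bins},
\[
T_2\le I(V_2;X_2|\Theta_2)\le I(V_2;\Theta V_3|\Theta_2)+H(X_2|\Theta V_3)\to0,
\]
and similarly $T_3\to0$. So $L_{12}\to kC_2$ and $K_{31}\to kC_3$: both interfering messages ride on layers decoded by Rx $1$. Finally, \eqref{U5} for $i=1$, with \eqref{U1} and \eqref{Eqn:Joint}, gives $C_1+C_2+C_3\le C_1+I_0$.
\end{proof}

\begin{corollary}
Let $0<\tau<\frac12$, $\delta_1<\frac12$ and $\max\{C_2,C_3\}\le I_0<C_2+C_3$. Then coset codes achieve the corner point, and it belongs to no $\mathscr U_k$. These conditions hold, for instance, when $\delta_2=\delta_3$ and $I_0/2<C_2\le I_0$.
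\end{corollary}

For comparison, \cite[Prop.~3]{BP} excludes the reduced subclass under the stronger condition $C_2+C_3>\phi(ac)$. Take $\tau=0.05$ and $\delta_1=0$, as in the numerical example of \cite{BP}, and let $C_2$ and $C_3$ be nearly equal. The separation of \cite{BP} then requires $C_2$ between about $0.357$ and $0.398$ bits. The separation from the full region holds from about $0.199$ to $0.398$ bits, and neither endpoint can be improved.

\appendices
\section{Auxiliary Lemmas on Approximate Markov Chains}
\label{App:Markov}

\begin{lemma}\label{Lem:Guess}
Fix a finite family $(\rho_z)$ of distinct states, and let outputs be generated from inputs $Z$ through this family. The statements below concern sequences of joint states, in which the dimension of $F$ may grow.

\noindent(a) If $I(Z;B|F)\to0$, then $Z$ can be guessed by measuring $F$ with vanishing error. In particular, $H(Z|F)\to0$.

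\noindent(b) If $F$ is classical and $I(Z^n;B^n|F)=o(n)$, then $H(Z^n|F)=o(n)$.
\end{lemma}

\begin{proof}
(a) Let $\omega_z$ be the subnormalized state of $F$ on $Z=z$, and let $\eta=I(Z;B|F)$. By \eqref{Eqn:FR}, some channel $\mathcal R:F\to FB$ satisfies $\sum_z\|\mathcal R(\omega_z)-\omega_z\otimes\rho_z\|_1\le2\sqrt\eta$. Applying it $m$ times to $F$ produces $\omega_z\otimes\rho_z^{\otimes m}$ up to a total error of $2m\sqrt\eta$. The states $\rho_z^{\otimes m}$ can be distinguished with error tending to zero in $m$. Let $\eta\to0$ and then $m\to\infty$. The entropy claim follows from Fano's inequality.

(b) With $F'=(F,B^{N-1},N)$, we have $I(Z^n;B^n|F)=nI(Z_N;B_N|F')$. Since $B^{i-1}$ is generated from $Z^{i-1}$, we also have $H(Z^n|F)\le nH(Z_N|F')$. Now apply (a).
\end{proof}

\begin{lemma}\label{Lem:KI}
Let $\sigma^{SB}$ be a state with $S$ classical. There is a decomposition $\supp\sigma^B=\bigoplus_jL_j\otimes R_j$ with
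\[
\sigma^{SB}=\bigoplus_j\pi_j\,\lambda_j^{SL}\otimes\theta_j^R,\qquad\lambda_j^{SL}=\sum_s\pi(s|j)\,|s\rangle\langle s|\otimes\lambda_{j,s},
\]
for which the following hold. Here $J$ denotes the result of measuring the block index.

\noindent(a) Every extension of $\sigma^{SB}$ with $I(V;S|B)=0$ has the form $\bigoplus_j\pi_j\,\lambda_j^{SL}\otimes\omega_j^{RV}$.

\noindent(b) Let $\omega_n^{FSB}$ be states with $B$ supported in $\supp\sigma^B$. If $\omega_n^{SB}\to\sigma^{SB}$ and $I(F;S|B)\to0$, then $H(L|JRF)\to H(L|J)_\sigma$, whatever the dimensions of $F$.
\end{lemma}

\begin{proof}
Part (a) is the structure theorem of \cite{HJPW}; we recall why one decomposition serves all extensions. Take the Koashi--Imoto decomposition of the conditional states $\sigma_s$ \cite{KI}, \cite[Thm.~10]{HJPW}. Every channel fixing all the $\sigma_s$ has a dilation that preserves the blocks and acts as the identity on each $L_j$. A Markov extension equals $\mathcal R(\sigma^{SB})$ for a channel $\mathcal R:B\to BV$, and $\tr_V\circ\mathcal R$ fixes each $\sigma_s$. This gives (a).

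For (b), let $\mathcal P:B\to SB$ measure $J$, discard $L$ and prepare $\lambda_J^{SL}$. Put $\Delta_n=\omega_n^{FSB}-\mathcal P(\omega_n^{FB})$. Take any sequence of binary measurements $(M_n,I-M_n)$ on $F$, with outcome $V$. Each limit point of the states of $VSB$ is a Markov extension of $\sigma^{SB}$. So (a) gives $\tr_F[M_n\Delta_n]\to0$.

Expand $\Delta_n=\sum_m\Delta_{n,m}\otimes O_m$ in a fixed Hermitian basis $(O_m)$ of the operators on $SB$. Choosing $M_n$ to project on the positive part of $\Delta_{n,m}$, and then on its negative part, shows that $\|\Delta_{n,m}\|_1\to0$ for each $m$. Thus $\|\Delta_n\|_1\to0$. In the state $\mathcal P(\omega_n^{FB})$, the entropy $H(L|JRF)$ equals $\sum_j\Pr[J=j]H(\lambda_j^L)$, which tends to $H(L|J)_\sigma$. Continuity of conditional entropy completes the proof.
\end{proof}

\section{A Supporting Line Inequality}
\label{App:Tangent}

\begin{lemma}\label{Lem:Tangent}
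For $0<q\le\frac12$ and the choice \eqref{Eqn:Choice}, there are $\nu>0$ and $\zeta$ such that \eqref{Eqn:Tangent} holds for every PMF $\pi$.
\end{lemma}

\begin{proof}
In this proof we write $a$ for $a_0$. Put $f(t)=\phi(ar(t))$ and $\Xi(t)=f(t)+\nu g(t)$. Recall that $\psi'$ is increasing, with $1\le2\psi'(y)\le1/(1-y)$. Starting from $\pi$, increase $\alpha^2$ to $(1-t)^2$ and $\beta^2$ to $t^2$. By \eqref{Eqn:HY}, this gives $\phi(a\ell)+\nu H_\pi(Y)\le\Xi(t)+e(t)$, where
\[
e(t)=\frac{a^2}2\Big[(1-t)^2\Big(\frac{\nu\gamma_0}{p_0}-1\Big)_++t^2\Big(\frac{\nu\gamma_1}{p_1}-1\Big)_+\Big],\quad
\gamma_0=2\psi'\Big(\frac{a^2}{(1-\epsilon)^2}\Big),\quad\gamma_1=2\psi'\Big(\frac{a^2t^2}{p_1^2}\Big).
\]
Endpoint values are understood by continuity. It suffices to find $m$ with
\begin{equation}\label{Eqn:Goal}
e(t)\le\tfrac m2(t-q)^2\qquad\text{and}\qquad\Xi''(t)\le-m\quad\text{on }(0,1),
\end{equation}
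since then \eqref{Eqn:Tangent} holds with $\zeta=\Xi'(q)$.

To bound $e$, we use the following inequality for $0<\rho<1$, whose two sides differ by a square:
\begin{equation}\label{Eqn:Square}
x(\rho w-x)\le\frac{\rho^2}{4(1-\rho)}(w-x)^2 .
\end{equation}
To bound $f''$, put $z=2t-1$. Then $f''(t)=4a^2\Omega(z^2)$, where
\[
\Omega(w)=\psi'(y)+a^2w\,\psi''(y),\qquad y=a^2(1+w)/2 .
\]
This is a power series in $w$ and $a^2$ with nonnegative coefficients, so it is convex in $w$ and increasing in $a$. Its endpoint values are $\Omega(0)=\psi'(a^2/2)$ and $\Omega(1)=\frac14[2\psi'(a^2)+(1-a^2)^{-1}]$.

\medskip\noindent\emph{Case 1: $q\ge\frac9{32}$.}
Here $\epsilon=0$, $a^2=\frac89q\le\frac49$, and $\gamma_0=\gamma_1\le2\psi'(\frac49)=\frac34\ln5<1.208$. Choose $\nu=3q/(4\gamma_0)$, so that $\nu>0.698a^2$. Then
\[
e(t)=\tfrac{a^2}2\big[(1-t)\big(\tfrac34q-(1-t)\big)_++t\big(\tfrac34q-t\big)_+\big].
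\]
At most one term is nonzero. Apply \eqref{Eqn:Square} with $\rho=\frac34$ and $(x,w)=(t,q)$ or $(1-t,1-q)$, noting that $q\le1-q$. This gives the first part of \eqref{Eqn:Goal} with $m=\frac9{16}a^2$.

Since $a\le\frac23$, we have $\Omega(0)<0.55$ and $\Omega(1)<0.76$. Hence $\Omega(z^2)\le0.55(1+z^2)$, and $t(1-t)f''(t)=a^2(1-z^2)\Omega(z^2)\le0.55a^2$. As $g-h$ is constant,
\[
-\Xi''(t)\ge\frac{\nu-0.55a^2}{t(1-t)}\ge0.592a^2>m .
\]

\medskip\noindent\emph{Case 2: $q<\frac9{32}$.}
Here $a=\frac12$, $p_0=\frac34(1-t)$ and $p_1=\frac14(1+3t)\ge t$. Choose $\nu=\frac14$. We have
\[
\frac{p_1}{\gamma_1}\ge p_1-\frac{t^2}{4p_1}\ge p_1-\frac t4\ge\nu,
\]
so the second term of $e$ vanishes. Also $\gamma_0/3=\frac14\ln5<\frac47(1-q)$. By \eqref{Eqn:Square} with $\rho=\frac47$,
\[
e(t)=\tfrac18(1-t)\big(\tfrac{\gamma_0}3-(1-t)\big)_+\le\tfrac1{42}(t-q)^2,
\]
and we take $m=\frac1{21}$.

When $X=0$, the four values of $Y$ have probabilities $\frac58(1-t)$, $\frac18(1-t)$, $\frac18(1+5t)$ and $\frac18(1+t)$. Using $(1-t)(t+\frac15)=\frac9{25}-(t-\frac25)^2$,
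\[
-\nu g''(t)=\frac5{32}\Big(\frac1{1-t}+\frac1{t+\frac15}\Big)+\frac1{32}\Big(\frac1{1-t}+\frac1{1+t}\Big)\ge\frac7{12}+1.4\Big(t-\frac25\Big)^2 .
\]
On the other hand, $\Omega(0)<0.523$ and $\Omega(1)<0.609$, so
\[
f''(t)\le0.523+0.35\big(t-\tfrac12\big)^2\le0.53+0.7\big(t-\tfrac25\big)^2 .
\]
Thus $-\Xi''(t)\ge\frac7{12}-0.53>\frac1{21}$, which proves \eqref{Eqn:Goal}.
\end{proof}

\end{document}
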